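# Rate of convergence of the Nesterov ODE for $b<3$: bounded trajectories of highly differentiable convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract** For a convex function on $\mathbb R^n$ and a friction $b/t$ with $0<b<3$, the known decay of the values along the Nesterov ODE is $O(t^{-2b/3})$. We prove that if the function is $C^\infty$, every bounded trajectory has the decay $O(t^{-\min(b,2)+\varepsilon})$ for all $\varepsilon>0$. No growth or Łojasiewicz condition is used. For $C^k$ functions the loss $\varepsilon$ is polynomially small in $k$. Derivatives vanishing at one minimizer improve the rate further. Below the critical friction, the resulting power is optimal for every coercive $C^\infty$ convex function that has a nonzero derivative of some order at a minimizer. For $2\le b<3$ the loss cannot be removed.

**Keywords** rate of convergence, ODE, vanishing damping, smooth convex functions, non-squeezing

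## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R$ be convex and differentiable, with a minimizer $x^*$ and minimum $F^*$. For $b>0$ and $t\ge t_0>0$, consider
$$\ddot x(t)+\frac bt\dot x(t)+\nabla F(x(t))=0, \tag{1}$$
and write $W(t)=F(x(t))-F^*$.

Su, Boyd and Candès [14] introduced (1) as a model of Nesterov's method [12] and proved $W(t)=O(t^{-2})$ for $b\ge3$. For $b<3$, Attouch, Chbani and Riahi [2] and Aujol and Dossal [3] obtained $W(t)=O(t^{-2b/3})$. More generally, the main theorem of [3] states that if $(F-F^*)^\beta$ is convex, then
$$W(t)=O\big(t^{-\min(\frac{2b}{2\beta+1},\,2)}\big). \tag{2}$$
Aujol, Dossal and Rondepierre [4] obtained (2) from the flatness inequality
$$F(x)-F^*\le\beta\langle\nabla F(x),x-x^*\rangle \tag{3}$$
near the minimizers. They also showed that (3) holds with some $\beta<1$ when $F$ has a Lipschitz gradient and quadratic growth.

Recent works concern the trajectory itself. It converges for $b>3$ [1] and for $b=3$ [9]. Morteza [10, 11] showed that it may diverge for every $b<3$, even for a $C^\infty$ convex function with a compact set of minimizers. To our knowledge, $2b/3$ has remained the best power available for that class of functions.

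This article shows that regularity alone improves the power. For bounded trajectories of a $C^\infty$ convex function, (2) holds with $\beta=1/2$, up to a factor $t^\varepsilon$. It holds in the same sense with $\beta=1/m$ as soon as $F(x)-F^*=O(\|x-x^*\|^m)$ at a single minimizer. This is true although (3) may fail for every $\beta<1$ (see Section 5). The reason is that a substitute for (3), with another vector field in place of $\beta(x-x^*)$, holds at most energy levels.

Section 2 states the main theorem and Section 3 proves it. Section 4 deals with the optimality of the power, and Section 5 shows that a loss is unavoidable. Three technical lemmas are proved in the appendix.

## 2 Decay of $F-F^*$ along bounded trajectories for $b<3$

**Theorem 1.** *For each $n$ there is a constant $C_n$ such that the following holds with*
$$\varepsilon_k=C_n\,k^{-c_n},\qquad c_n=(3n+4)^{-n-1}.$$
*Let $F:\mathbb R^n\to\mathbb R$ be convex and of class $C^k$, $k\ge2$, with a minimizer $x^*$. Let $m\in\{2,\dots,k\}$ satisfy*
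$$F(x)-F^*=O(\|x-x^*\|^m)\quad\text{as }x\to x^* \tag{4}$$
*(the value $m=2$ is always allowed). Let $b\in(0,3)$ and $\rho=\frac{2mb}{m+2}$, and let $x$ be a bounded solution of (1).*

1. *If $b\le1+\frac2m$, then $W(t)=O(t^{-\rho+\varepsilon_k})$.*
2. *If $b\ge1+\frac2m$, then $W(t)=O(t^{-2+\varepsilon_k})$.*
3. *If $b>1+\frac2m$, there is a constant $M$ such that*
$$\limsup_{T\to\infty}\frac1{\log T}\int_{t_0}^T\mathbf 1_{\{W(t)>M/t^2\}}\frac{dt}t\le\frac{\varepsilon_k}{\rho-2}.$$

Some remarks on the statement:

- If $(F-F^*)^\beta$ is convex with $\beta\le1$, then $F$ is convex and $F(x)-F^*=O(\|x-x^*\|^{1/\beta})$. If $F$ is also $C^\infty$, we may take for $m$ the least even integer $\ge1/\beta$. For bounded trajectories and $b<1+2\beta$, Theorem 1 is then strictly better than (2), unless $1/\beta$ is an even integer.
- All solutions are bounded when the set of minimizers is bounded, because $F$ is then coercive. We do not treat unbounded trajectories, nor the non convex case $\beta>1$ of [3].
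- For $2\le b<3$, Proposition 3 shows that $\varepsilon_k$ cannot be smaller than a multiple of $1/k$. We do not claim that $c_n$ is sharp.
- By [11], no statement on the convergence of $x(t)$ can be added to points 2 and 3.

Letting $k\to\infty$, and using Proposition 2 for the last point, we get the following.

**Corollary 1.** *Let $F$ be a $C^\infty$ convex function on $\mathbb R^n$ whose set of minimizers is nonempty and bounded.*

1. *If $0<b\le2$, every solution of (1) satisfies $W(t)=O(t^{-b+\varepsilon})$ for all $\varepsilon>0$.*
2. *If $2\le b<3$, every solution of (1) satisfies $W(t)=O(t^{-2+\varepsilon})$ for all $\varepsilon>0$.*
3. *Suppose that the first nonzero derivative of $F$ at a minimizer has order $m<\infty$, and that $b\le1+\frac2m$. Then*
$$\limsup_{t\to\infty}\frac{\log W(t)}{\log t}\le-\frac{2mb}{m+2}$$
*for every solution, with equality for a dense $G_\delta$ set of initial data.*

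For instance, when $b=2$ the power $4/3$ is replaced by any power less than $2$.

## 3 Proof of Theorem 1

The flag of subspaces and the weighted Taylor expansion below go back to Schulz's study of convex hypersurfaces of finite type [13]. Here $F$ may also be infinitely flat in some directions. Those directions are handled by a volume count.

### 3.1 Preliminary material

**Notations** We assume $F^*=0$. The letter $C$ denotes constants that depend only on $n$. The words "$\ell$ small" and the symbols $o(1)$ (as $\ell\to0$) and $O(1)$ may depend on all the data.

We use two classical facts.

**(F1)** Let $D$ be a compact convex set of dimension at most $n$, with centroid $z_0$. Then $z_0-\frac1n(D-z_0)\subset D$ [5, §34]. Consequently $z_0+\frac1{n+1}(D-D)\subset D$.

**(F2)** Suppose that a polynomial of degree at most $J$, in at most $n+1$ variables, is bounded by $1$ when all variables lie in $[0,\frac12]$. Then the moduli of its coefficients sum to at most $C^J$. This follows from Lagrange interpolation at equally spaced nodes in each variable.

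Fix a closed ball $B$ that contains the trajectory and has a minimizer in its interior. Put
$$S_\ell=\{x\in B:\ F(x)\le\ell\}.$$
We move the origin to the centroid of $S_0$. It is a minimizer and lies in the interior of $B$.

For $2\le j\le k$ and a minimizer $p$, let
$$V_j=\{v:\ F(p+sv)=O(|s|^j)\text{ as }s\to0\}.$$

**Lemma 1.** *$V_j$ is a linear subspace and does not depend on $p$.*

*Proof.* The first claim follows from $2F(p+s(u+v))\le F(p+2su)+F(p+2sv)$. Let $v\in V_j$ at $p$, and let $p'$ be another minimizer. For $0<\lambda\le1$,
$$0\le F(\lambda p+(1-\lambda)p'+sv)\le\lambda F(p+sv/\lambda)=O(|s|^j).$$
So the derivatives of $F$ along $v$ of order less than $j$ vanish at $\lambda p+(1-\lambda)p'$. By continuity they vanish at $p'$. □

**Choice of a gap.** By (4), $V_m=\mathbb R^n$. Put $J_0=\lfloor k^{c_n}\rfloor$ and $J_{i+1}=J_i^{3n+4}$, so that $J_{n+1}\le k$. We may assume that $J_0$ exceeds a large constant depending on $n$. Otherwise, enlarging $C_n$ gives $\varepsilon_k\ge4$, and the theorem is trivial.

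The chain $(V_j)$ has at most $n$ strict inclusions. Hence one of $J_0,\dots,J_n$, which we call $J$, satisfies
$$V_{J+1}=V_{J'},\qquad J'=J^{3n+4}.$$
Note that $1/J\le2k^{-c_n}$. We set
$$Z=V_{J'},\qquad H_j=V_j\cap V_{j+1}^\perp\quad(2\le j\le J),\qquad Y=Z^\perp=\bigoplus_jH_j .$$
Let $\pi$ be the orthogonal projection onto $Z$. The cases $Y=\{0\}$ and $Z=\{0\}$ are allowed; in the second one, a point has volume $1$.

Applying convexity to a basis of $Z$ gives $F(z)=O(\|z\|^{J'})$ on $Z$. So there is $r_0>0$ such that, for small $\ell$,
$$\{z\in Z:\ \|z\|\le r_0\ell^{1/J'}\}\subset S_\ell. \tag{5}$$

**Coordinates on $Y$.** For $v\in H_j$, let $q_j(x,v)=\frac1{j!}D^jF(x)[v,\dots,v]$. At a minimizer $p$ we have $q_j(p,v)=\lim_{s\to0}F(p+sv)/|s|^j$. This is convex and even in $v$, and positive for $v\ne0$. Thus $q_j(0,\cdot)^{1/j}$ is a norm on $H_j$.

Choose in each $H_j$ an Auerbach basis for this norm, that is, a basis of unit vectors whose coordinate functionals have norm one. Together these form a basis $(u_i)$ of $Y$. Put $m_i=j$ when $u_i\in H_j$, so that $m\le m_i\le J$. For $y=\sum y_iu_i$ we write
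$$|y|=\max_i|y_i|,\qquad \delta_\ell y=\sum_i\ell^{1/m_i}y_iu_i,\qquad |y|_\ell=|\delta_\ell^{-1}y| .$$

We have $F(su_i)\sim s^{m_i}$. By convexity, for fixed $R\ge1$ and small $\ell$,
$$F(\delta_\ell y)\le2(nR)^J\ell\qquad(|y|\le R). \tag{6}$$
If $p\in S_0$, then $-p/n\in S_0$ by (F1), and so $F(sv)\le\frac1{n+1}F(p+(n+1)sv)$. Since $q_j(0,v)\ge|v|^j$, this gives
$$q_j(p,v)\ge(n+1)^{-J}|v|^j\qquad(p\in S_0,\ v\in H_j). \tag{7}$$

Give the monomial $y^\alpha$ the weight $\langle\alpha\rangle=\sum\alpha_i/m_i$, and let
$$G_{x,\ell}(y)=\sum_{\langle\alpha\rangle\le1}\ell^{\langle\alpha\rangle-1}\frac{\partial_y^\alpha F(x)}{\alpha!}\,y^\alpha .$$
This polynomial has degree at most $J$. Monomials of degree $J+1$ have weight greater than $1$, and $F$ is $C^{J+1}$. Taylor's formula therefore gives, uniformly for bounded $x$ and $y$,
$$F(x+\delta_\ell y)=\ell\,\big(G_{x,\ell}(y)+o(1)\big). \tag{8}$$

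The next two lemmas say that $S_\ell$ is a thin layer around an almost horizontal affine graph. They are proved in the appendix.

**Lemma 2.** *There is $A\in[1,C^J]$ such that, for small $\ell$, any $x,x'\in S_\ell$ with $\pi x=\pi x'$ satisfy $|x-x'|_\ell\le A$.*

**Lemma 3.** *For small $\ell$ there is an affine map $L_\ell:Z\to Y$ such that*
$$|x-\pi x-L_\ell(\pi x)|_\ell\le2A\qquad(x\in S_\ell).$$
*The linear part of $L_\ell$ tends to $0$ as $\ell\to0$.*

### 3.2 A flatness inequality at most levels

**Notations** We fix
$$\kappa=J^{-2},\qquad \lambda=1-\frac1J,\qquad \eta=\exp(-J^{n+3}),\qquad a=\frac{\kappa}{4(n+1)} .$$
A level $\ell$ is called *regular* if $\operatorname{vol}(\pi S_{\eta\ell})>e^{-a^n}\operatorname{vol}(\pi S_\ell)$, the volumes being taken in $Z$.

**Lemma 4.** *The number of integers $i\in[0,\Sigma]$ for which some level $e^{-\sigma}$ with $\sigma\in[i,i+1)$ is not regular is at most $C\Sigma/J+O(1)$.*

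*Proof.* The function $v(\sigma)=-\log\operatorname{vol}(\pi S_{e^{-\sigma}})$ is nondecreasing. By (5), $v(\sigma)\le n\sigma/J'+O(1)$. Each integer in question satisfies $v(i+1+J^{n+3})-v(i)\ge a^n$. Summing over $i$, their number is at most
$$a^{-n}(J^{n+3}+1)\,\frac{n\Sigma}{J'}+O(1)\le C\,\frac{J^{3n+3}}{J'}\,\Sigma+O(1).\qquad\square$$

**Lemma 5.** *If $\ell$ is regular, there is $c$ with $2c\in S_{\eta\ell}$ and*
$$(1-\kappa)\,\pi S_\ell+\kappa\,\pi c\subset\pi S_{\eta\ell}.$$

*Proof.* If $Z=\{0\}$, take $c=0$. Otherwise put $D=\pi S_\ell$ and $D'=\pi S_{\eta\ell}$. Regularity gives $\operatorname{vol}(D\setminus D')<a^n\operatorname{vol}D$.

For $z\in D$, the set $z+a(D-z)$ lies in $D$ and has volume at least $a^n\operatorname{vol}D$, so it meets $D'$. Hence $D\subset D'+a(D-D)$. Taking differences and comparing support functions, we find $(1-2a)(D-D)\subset D'-D'$. It follows that
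$$D\subset D'+\frac{\kappa}{2(n+1)}(D'-D').$$

Choose $2c\in S_{\eta\ell}$ above the centroid of $D'$. By (F1), and because $0\in D'$,
$$\pi c+\frac1{2(n+1)}(D'-D')\subset D'.$$
The last two inclusions and the convexity of $D'$ give the result. □

The following proposition is our substitute for (3).

**Proposition 1.** *There are $\ell_0,\Lambda>0$ such that, for every regular $\ell\le\ell_0$, some affine vector field $X$ satisfies*
$$\langle\nabla F(x),X(x)\rangle\ge F(x)-\frac\ell J,\qquad \|X(x)\|\le\Lambda,\qquad \langle DX\,v,v\rangle\le\theta\|v\|^2 \tag{9}$$
*for all $x\in S_\ell$ and $v\in\mathbb R^n$, with $\theta=\frac1m+\frac4J$.*

*Proof.* Let $c$ be given by Lemma 5; note that $c\in S_{\eta\ell}$. Define the affine functions of $x$
$$x_1=(1-\kappa)x+\kappa c,\qquad x_2=(1-\kappa)x_1+\kappa c,\qquad \bar x=\pi x_2+L_{\eta\ell}(\pi x_2),$$
$$Tx=\bar x+\delta_\lambda(x_2-\bar x),\qquad X(x)=J\,(x-Tx).$$

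Let $x\in S_\ell$. By Lemma 5 there is $w\in S_{\eta\ell}$ with $\pi w=\pi x_1$. The point $w_2=(1-\kappa)w+\kappa c$ lies in $S_{\eta\ell}$ and has the same projection as $x_2\in S_\ell$. Lemmas 3 and 2 give
$$|\bar x-w_2|_{\eta\ell}\le2A,\qquad |x_2-\bar x|_\ell\le3A. \tag{10}$$
In particular, $X$ is bounded on $S_\ell$ uniformly in $\ell$.

*The terms of weight less than one are negligible at $\bar x$.* For $|y|\le1$, (10) allows us to write
$$\bar x+\delta_{\eta\ell}y=(1-\kappa)w+\frac\kappa2(2c)+\frac\kappa2\,\delta_{\eta\ell}y',\qquad |y'|\le6AJ^2 .$$
By convexity, (6) and $A\le C^J$, we obtain $0\le F(\bar x+\delta_{\eta\ell}y)\le e^{CJ^2}\eta\ell$. By (8) and (F2), the moduli of the coefficients of $G_{\bar x,\eta\ell}$ sum to at most $e^{CJ^2}$.

The coefficient of $y^\alpha$ in $G_{\bar x,\ell}$ is $\eta^{1-\langle\alpha\rangle}$ times the one in $G_{\bar x,\eta\ell}$. The weights are fractions with denominator $\prod m_i\le J^n$. So $\langle\alpha\rangle<1$ implies $\eta^{1-\langle\alpha\rangle}\le e^{-J^3}$. If $P$ denotes the part of weight one of $G_{\bar x,\ell}$, we conclude that
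$$|G_{\bar x,\ell}(y)-P(y)|\le e^{-J^3+CJ^2}\qquad(|y|\le3A). \tag{11}$$

*The first inequality of (9).* Write $x_2=\bar x+\delta_\ell y$ with $|y|\le3A$, so that $Tx=\bar x+\delta_\ell\delta_\lambda y$. We have $P(\delta_\lambda y)=\lambda P(y)$, and $F(x_2)\le F(x)+\eta\ell$ by convexity. Hence (8) and (11) give
$$F(Tx)\le\lambda F(x)+\ell\big(\eta+2e^{-J^3+CJ^2}+o(1)\big)\le\lambda F(x)+\frac{\ell}{J^2},$$
since $J$ is large and $\ell$ is small. Using convexity once more,
$$\langle\nabla F(x),X(x)\rangle\ge J\big(F(x)-F(Tx)\big)\ge F(x)-\frac\ell J .$$

*The last inequality of (9).* By Lemma 3, the linear part of $T$ is $(1-\kappa)^2(\mathrm{Id}_Z\oplus\delta_\lambda)+o(1)$. The spaces $Z$ and $H_j$ are mutually orthogonal, and $\delta_\lambda$ acts on $H_j\neq\{0\}$ as multiplication by $\lambda^{1/j}\ge\lambda^{1/m}\ge1-\frac1{m(J-1)}$. So for unit vectors $v$,
$$\langle DX\,v,v\rangle\le J\Big(2\kappa+\frac1{m(J-1)}\Big)+o(1)\le\frac1m+\frac4J .\qquad\square$$

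At every level, the field $X(x)=x$ satisfies (9) with $\theta=1$, after enlarging $\Lambda$ if necessary.

### 3.3 Proof of points 1 and 2 of Theorem 1

The energy $E(t)=W(t)+\frac12\|\dot x(t)\|^2$ satisfies
$$E'=-\frac bt\|\dot x\|^2,\qquad (t^{2b}E)'=2b\,t^{2b-1}W. \tag{12}$$
We discard stationary solutions, so that $E>0$ at all times. Put $h=1/(bJ)$.

The next lemma uses the cross term $\langle x-x^*,\dot x\rangle$ of the usual Lyapunov functions [6, 14, 3], with $X$ in place of $x-x^*$.

**Lemma 6.** *There is $\Theta\ge1$ with the following property. Suppose that $\ell=E(t)$ satisfies $t^2\ell\ge\Theta$, and that an affine field satisfies (9) on $S_\ell$ with some $\theta\ge0$. Then*
$$\log\frac{E(t)}{E(e^ht)}\ge bh\Big(\frac1{\theta+1/2}-\frac6J\Big).$$

*Proof.* For $s\in[t,e^ht]$ we have $x(s)\in S_\ell$. So $\phi(s)=\langle X(x(s)),\dot x(s)\rangle$ satisfies $|\phi|\le\Lambda\sqrt{2\ell}$ and
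$$\phi'+\frac bs\phi\le\theta\|\dot x\|^2-W+\frac\ell J=q\|\dot x\|^2-E+\frac\ell J,\qquad q=\theta+\frac12 .$$
Multiply by $b/s$ and integrate over $[t,e^ht]$, integrating the term $\phi'$ by parts. With $\ell'=E(e^ht)$, (12) and $bh=1/J$ give
$$q(\ell-\ell')\ge\frac1J\Big(\ell'-\frac\ell J\Big)-\frac{b(b+3)\Lambda\sqrt{2\ell}}t .$$
If $\Theta\ge2\big(b(b+3)\Lambda J^2\big)^2$, the last term is at most $\ell/J^2$ in modulus. Then $\ell'(q+1/J)\le\ell(q+2/J^2)$. Since $q\ge\frac12$,
$$\log\frac\ell{\ell'}\ge\frac1{qJ}-\frac1{2q^2J^2}-\frac2{qJ^2}\ge\frac1J\Big(\frac1q-\frac6J\Big).\qquad\square$$

**Notations** Let $t_\nu=e^{\nu h}t_0$ and $\sigma_\nu=-\log E(t_\nu)$. The sequence $(\sigma_\nu)$ is nondecreasing. We call an index $\nu$

- *low* if $t_\nu^2E(t_\nu)<\Theta$;
- *good* if it is not low and $E(t_\nu)$ is a regular level not exceeding $\ell_0$;
- *bad* otherwise.

For good $\nu$, Proposition 1 and Lemma 6 give
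$$\sigma_{\nu+1}-\sigma_\nu\ge rh,\qquad r=\rho-\frac{22b}J\in(0,2b). \tag{13}$$

For bad $\nu$, Lemma 6 with $\theta=1$ gives $\sigma_{\nu+1}-\sigma_\nu\ge bh/2$, since $J\ge36$. Hence at most $3/(bh)$ bad indices have $\sigma_\nu$ in a given unit interval. A bad index $\nu<N$ also satisfies $\sigma_0\le\sigma_\nu\le2\log t_N=2hN+O(1)$. By Lemma 4,
$$\#\{\nu<N:\ \nu\text{ is bad}\}\le\frac{CN}{bJ}+O(1). \tag{14}$$

**Proof of points 1 and 2.** Given $N$, let $\nu_0$ be the last low index not exceeding $N$, or $0$ if there is none. In both cases $\sigma_{\nu_0}\ge2h\nu_0-O(1)$. All indices between $\nu_0$ and $N$ are good or bad, so (13) and (14) give
$$\sigma_N\ge2h\nu_0+rh\Big(N-\nu_0-\frac{CN}{bJ}\Big)-O(1)\ge\Big(\min(\rho,2)-\frac CJ\Big)hN-O(1),$$
where we used $b<3$. Since $W\le E$, $E$ is nonincreasing and $1/J\le2k^{-c_n}$, we get
$$W(t)=O\big(t^{-\min(\rho,2)+\varepsilon_k}\big).$$
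Finally, $\rho\le2$ exactly when $b\le1+2/m$. □

### 3.4 Proof of point 3 of Theorem 1

Here $b>1$ and $\gamma=\rho-2\in(0,4)$. If $22b/J>\gamma/2$, then $\varepsilon_k\ge\gamma$ for a suitable $C_n$, and there is nothing to prove. So we assume $r\ge2+\gamma/2$. Put
$$v_\nu=\Big(\log\frac{t_\nu^2E(t_\nu)}\Theta-2h\Big)_+ .$$
If $\nu$ is low, then $v_\nu=v_{\nu+1}=0$. If $\nu$ is bad, then $v_{\nu+1}\le v_\nu+2h$. If $\nu$ is good, then $v_{\nu+1}\le(v_\nu-\gamma h/2)_+$.

Let $N_{\rm bad}$ be the number of bad indices below $N$. Summing the increments, at most $4N_{\rm bad}/\gamma+O(1)$ good indices below $N$ satisfy $v_\nu\ge\gamma h/2$. By (14), all indices below $N$ except at most $CN/(\gamma J)+O(1)$ therefore satisfy $v_\nu<\gamma h/2$. For these indices, $t^2W(t)\le M:=\Theta e^{6h}$ on $[t_\nu,t_{\nu+1}]$. All these intervals have the same measure $h$ for $dt/t$, which proves point 3. □

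## 4 Optimality of the power $\frac{2mb}{m+2}$

In [3, 4] optimality is checked on the functions $|x|^\gamma$. We show that the power in point 1 cannot be improved for any coercive smooth convex function whose order of vanishing is exactly $m$.

We use Gromov's non-squeezing theorem [8]: if a ball of radius $R$ in $\mathbb R^{2n}$ embeds symplectically in the cylinder $\{x_1^2+p_1^2<R'^2\}$, then $R\le R'$. The Hamiltonian form of (1) is well known; see for instance [7].

**Proposition 2.** *Let $F$ be a coercive $C^\infty$ convex function whose first nonzero derivative at a minimizer has order $m<\infty$. Let $b>0$ and $\rho=\frac{2mb}{m+2}$.*

1. *For every nonempty open set $U$ of initial data, there is $c>0$ such that $\sup_UE(t)\ge c\,t^{-\rho}$ for all $t\ge t_0$.*
2. *For a dense $G_\delta$ set of initial data, $\limsup_{t\to\infty}t^{r}W(t)=+\infty$ for every $r>\rho$.*

*Proof.* We use Section 3.1 with $B\supset\{F\le1\}$ and with $k$ so large that $J\ge m$. Then $m_i=m$ for some $i$. The $i$-th coordinate of $x-\pi x-L_\ell(\pi x)$ is an affine function of $x$ whose derivative along $u_i$ equals $1$. By Lemma 3, for small $\ell$ the set $\{F\le\ell\}$ thus lies in a slab of half-width $K\ell^{1/m}$, with $K$ independent of $\ell$.

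In the variables $x$ and $p=t^b\dot x$, equation (1) is the Hamiltonian system of $\frac12t^{-b}\|p\|^2+t^bF(x)$. Its flow from $t_0$ to $t$ is therefore symplectic.

We may assume that $U$ is a ball of radius $R$ in these variables. Let $\ell=\sup_UE(t)$. It is enough to treat the case where $\ell$ is small. Apply the same rotation to $x$ and $p$, and then a translation. The image of $U$ then lies in
$$|x_1|\le K\ell^{1/m},\qquad |p_1|\le t^b\sqrt{2\ell}.$$
A map $(x_1,p_1)\mapsto(sx_1,p_1/s)$ turns this rectangle into a square. All these maps are symplectic, so Gromov's theorem gives
$$R^2\le2K\ell^{1/m}\,t^b\sqrt{2\ell}.$$
This is point 1.

For a rational $r\in(\rho,2b)$ and an integer $N$, consider the initial data such that $W(t)\le Nt^{-r}$ for all $t\ge t_0$. They form a closed set. By (12), $E(t)=O(t^{-r})$ uniformly on its bounded subsets, so by point 1 it has empty interior. Baire's theorem gives point 2. □

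## 5 Necessity of the loss

**Notations** Let $\psi$ be an even $C^\infty$ convex function on $\mathbb R$ whose zero set is $[-1,1]$ and such that $\psi(s)=|s|-2$ for $|s|\ge3$. It satisfies
$$|\psi'|\le1,\qquad |s|-2\le\psi(s)\le|s|,\qquad s\psi'(s)\le\psi(s)+2 .$$
We put $\psi_{p,a}(x)=a\,\psi\big(\frac{x-p}a\big)$.

We first observe that smoothness does not imply (3). Take $a_j=1/j!$ and $F=\sum_{j\ge3}a_j^{\,j}\psi_{0,a_j}$. This function is $C^\infty$ and convex, with unique minimizer $0$. At $x=a_{j-1}$ we have $F(x)\ge(1-2/j)\,xF'(x)$, so (3) fails for every $\beta<1$, and (2) only gives the power $2b/3$. All derivatives of $F$ vanish at $0$, so Theorem 1 gives every power less than $\min(2b,2)$.

Functions of this kind also limit the rate.

**Proposition 3.** *Let $1<b<3$. There is $\delta>0$, depending only on $b$, such that:*

1. *for each $k\ge2$, some coercive $C^k$ convex function on $\mathbb R$ has a solution of (1) with $\limsup t^{2-\delta/k}W(t)=+\infty$;*
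2. *some coercive $C^\infty$ convex function on $\mathbb R$ has a solution of (1) with $\limsup t^{2}W(t)=+\infty$.*

We add smaller and smaller flat-bottomed wells. Morteza [11] used this scheme to build divergent trajectories; here we need to measure how long each well holds the energy. Fix $r\in(2b/3,2)$ and the initial data $x(t_0)=0$, $\dot x(t_0)=1$. The following lemma is proved in the appendix.

**Lemma 7.** *Let $P\ge0$ be a smooth coercive convex function on $\mathbb R$, with $P'$ Lipschitz, whose zero set is an interval $I$ of positive length. There are $p\in\operatorname{int}I$ and $K>0$ such that, for all small $c,a>0$, the solution associated with $P+c\,\psi_{p,a}$ satisfies*
$$E(t_*)\ge ca\qquad\text{at the time }t_*=Kc^{-1/2}a^{-1/r}.$$

**Proof of Proposition 3.** Take $a=c^{1/k}$ in Lemma 7. The derivatives of $c\,\psi_{p,a}$ of orders $1,\dots,k$ are $O(c^{1/k})$, uniformly on $\mathbb R$. Moreover, $E(t_*)$ is at least a constant times $t_*^{-\rho_k}$, where
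$$\rho_k=\frac{2(k+1)}{k+2/r}<2-\frac\delta k,\qquad \delta=\frac1r-\frac12 .$$
Hence $t_*\to\infty$ and $t_*^{2-\delta/k}E(t_*)\to\infty$ as $c\to0$.

Let $k_j=k$ for point 1, and $k_j=j+1$ for point 2. Starting from $P_0=\psi$, define inductively $P_j=P_{j-1}+c_j\psi_{p_j,a_j}$, where $p_j$ is given by Lemma 7 and $a_j=c_j^{1/k_j}$. We choose $c_j$ so small that:

- $[p_j-a_j,p_j+a_j]$ lies in the zero set of $P_{j-1}$;
- the derivatives of $P_j-P_{j-1}$ of orders $1,\dots,k_j$ are bounded by $2^{-j}$;
- the solution for $P_j$ satisfies $T_i^{2-\delta/k_i}E(T_i)>i$ for all $1\le i\le j$, at times $T_i\ge i$.

In the last condition, Lemma 7 provides $T_j$, and the inequalities with $i<j$ persist by continuous dependence.

The limit $F$ of the $P_j$ is convex and coercive, has minimum $0$, and has the required regularity. By continuous dependence, its solution satisfies $T_i^{2-\delta/k_i}E(T_i)\ge i$ for all $i$. By (12), a bound $W=O(t^{-s})$ with $s<2b$ implies $E=O(t^{-s})$. Since $2<2b$, both points follow. □

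## A Proofs of lemmas

### A.1 Lemmas used in Section 3

**Proof of Lemma 2.** Fix $A\ge1$, and suppose that the conclusion fails for arbitrarily small $\ell$. Since $S_\ell$ is convex, we can find $x\in S_\ell$ and $y\in Y$ with $|y|=A$ and $x+\delta_\ell y\in S_\ell$. We show that this forces $A\le C^J$, with $C$ independent of $A$. Choosing $A$ slightly above that bound then proves the lemma.

Let $G=G_{x/2,\ell}$. For $w\in Y$ with $|w|\le1$ and $0\le s\le\frac12$,
$$\frac x2+\delta_\ell(w+sy)=\frac12(x+2s\,\delta_\ell y)+\frac12\delta_\ell(2w).$$
By convexity, (6) and (8), we get $|G(w+sy)|\le C^J$ for small $\ell$. Apply (F2) in the variables $(w,s)$. The coefficients of $G$, and those of $G_1=\sum_iy_i\partial_iG$, then have moduli summing to at most $C^J$.

Write $y=\sum_jy^{(j)}$ with $y^{(j)}\in H_j$. Fix $j$ with $y^{(j)}\ne0$, and put $v=y^{(j)}/|y^{(j)}|$. Consider the coefficient of $\tau^{j-1}$ in $G_1(\tau v)$. Its modulus is at most $C^J$, and the components of $y$ contribute to it as follows.

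- A component $y^{(j')}$ with $j'<j$ contributes nothing, because it would require a monomial of $G$ of weight $\frac{j-1}j+\frac1{j'}>1$.
- The component $y^{(j)}$ contributes $j\,|y^{(j)}|\,q_j(x/2,v)$.
- A component $y^{(j')}$ with $j'>j$ contributes at most $C^J|y^{(j')}|$ in modulus.

As $\ell\to0$, the distance from $x/2$ to $S_0$ tends to $0$, uniformly in $x\in S_\ell$. So (7) and continuity give $q_j(x/2,v)\ge\frac12(n+1)^{-J}$ for small $\ell$. Therefore
$$|y^{(j)}|\le C^J\Big(1+\sum_{j'>j}|y^{(j')}|\Big).$$
There are at most $n$ nonzero components, so downward induction gives $A=|y|\le C^J$. □

**Proof of Lemma 3.** Fix $i$ and put $a_i=A\ell^{1/m_i}$. Let $K_i\subset Z\times\mathbb R$ be the image of $S_\ell$ under $x\mapsto(\pi x,y_i)$, where $y_i$ is the $i$-th coordinate of $x-\pi x$.

By Lemma 2, the compact convex sets $K_i$ and $K_i-(0,2a_i)$ are disjoint, so a hyperplane separates them strictly. It is not vertical, because the two sets have the same projection on $Z$. Hence it is the graph of an affine function $L_i$, and
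$$y_i-2a_i<L_i(z)<y_i\qquad\text{for all }(z,y_i)\in K_i .$$
We take $L_\ell=\sum_iL_iu_i$.

By (5), $|L_i(z)|\le2a_i$ whenever $\|z\|\le r_0\ell^{1/J'}$. So the slope of $L_i$ is $O(\ell^{1/m_i-1/J'})$, which tends to $0$ because $m_i\le J<J'$. □

### A.2 Lemma used in Section 5

**Proof of Lemma 7.** For any convex function with a minimizer, (2) and (12) show that $E(t)\to0$. Let $8w$ be the length of $I$, and put
$$\mu=\frac{b-1}2,\qquad \omega=\frac{w}{4+1/(2\mu)}.$$

*Step 1: the solution stays away from the new well until the time $s=\sqrt{\omega/c}$.* For $q\in\operatorname{int}I$, consider the Lyapunov function
$$\mathcal E_q=t^2P(x)+\frac12\big(\mu(x-q)+t\dot x\big)^2+\frac{\mu^2}2(x-q)^2 .$$
Along the solution for $P+c\,\psi_{p,a}$, differentiation and $|\psi'|\le1$ give
$$\mathcal E_q'\le t\big(2P(x)-\mu P'(x)(x-q)\big)-\mu t\dot x^2+ct\sqrt{2\mathcal E_q}.$$
Let $\Omega_q=\{x:\operatorname{dist}(x,I)\le\frac\mu3\operatorname{dist}(q,\partial I)\}$. On this set, convexity gives $3P(x)\le\mu P'(x)(x-q)$. Hence, while $x(t)\in\Omega_q$,
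$$\mathcal E_q'\le-tP(x)-\mu t\dot x^2+ct\sqrt{2\mathcal E_q}. \tag{15}$$

First take $c=0$. The solution eventually stays in $\Omega_q$, so (15) gives $\int^\infty tE\,dt<\infty$. As $E$ is nonincreasing, $t^2E\to0$. Let $\bar x\in I$ be a cluster point of this solution. Choose $p$ with $[p-w,p+w]\subset I$ and $|p-\bar x|\ge3w$, and choose $q\in\operatorname{int}I$ with $|q-\bar x|<\omega$. There is a time $T$ such that
$$2\mathcal E_q(T)<9\mu^2\omega^2\qquad\text{and}\qquad\{P\le2E(T)\}\subset\Omega_q .$$

Now let $c>0$ be small. By continuous dependence, uniformly in $a$, the first inequality persists and the energy at time $T$ is at most doubled. So the new solution stays in $\Omega_q$ after $T$, and (15) gives
$$\sqrt{2\mathcal E_q(t)}\le3\mu\omega+\frac{ct^2}2\qquad(t\ge T).$$
At $s=\sqrt{\omega/c}\ge T$ this yields $|x(s)-\bar x|\le w$. Hence $|x(s)-p|\ge2w$, and $E(s)\ge cw$ provided $a\le w/2$.

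*Step 2: the energy then decays no faster than $t^{-r}$.* Choose $M\ge2$ large and $e_1\le w/2$ small, so that $u=2\sqrt{2e_1/\omega}$ satisfies
$$u\le\frac14,\qquad \frac{2b}3\Big(1+\frac2M+4u\Big)\le r(1-2u).$$
Let $a<e_1/M$, and let $\tau'>\tau\ge s$ be times at which $E(\tau)=e_1c$ and $E(\tau')=Mca$. On $[\tau,\tau']$ we have
$$|x-p|\le\frac Ec+2a\le\frac{2E}c\le w .$$
So $P(x)=P'(x)=0$ there, and $|x-p|\,|\dot x|/t\le uE$.

The function $\mathcal G=E+\frac{2b}{3t}(x-p)\dot x$ thus satisfies $|\mathcal G-E|\le2uE$ on this interval, and
$$\mathcal G'=-\frac{2b}{3t}\Big(\frac{\dot x^2}2+c\,\psi_{p,a}'(x)(x-p)+\frac{b+1}t(x-p)\dot x\Big)\ge-\frac{2b}{3t}\big(E+2ca+4uE\big)\ge-\frac rt\,\mathcal G .$$
Integrating, we get $Mca\ge\frac13e_1c\,(\tau/\tau')^r$. Therefore
$$\tau'\ge\sqrt{\frac\omega c}\,\Big(\frac{e_1}{3Ma}\Big)^{1/r}=:t_* .$$
Since $E$ is nonincreasing, $E(t_*)\ge Mca\ge ca$. □
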